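# Exact Best Subset Selection by Beam Forward Regression: The Sharp Width Exponent for Independent Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Best subset selection asks which $k$ of $d$ predictors give the smallest residual sum of squares (RSS). Exhaustive search examines $\binom dk$ models, whereas Forward Regression follows one path and may miss the answer. This paper determines, on the exponential scale, how many paths are needed. The predictors and the noise are independent Gaussian variables, $d/k\to\infty$, and the sample size $n$ satisfies $2k\log(d/k)/n\to\gamma\in(0,\infty)$. For every coefficient vector, sparse or not, Forward Regression that keeps the best $\binom dk^{\Phi(\gamma)+o(1)}$ models at each step returns the exact best subset with probability tending to one. The exponent $\Phi(\gamma)$ is explicit, less than one, and at most $\gamma/8$. When $k\to\infty$, no smaller exponent works for all coefficient vectors, in this or any forward search that extends models of equal size in order of RSS. For $k$-sparse signals with coefficients bounded below, we also find the sharp worst-case exponent for recovery with an RSS stopping rule and known noise variance, down to the information-theoretic sample size. All but $o(k)$ relevant variables are recovered, and selection is exact if $k\log n=o(\log d)$.

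**INDEX TERMS** Forward regression, best subset selection, beam search, stopping rule, selection consistency, computational trade-off.

## I. INTRODUCTION

When predictors far outnumber observations, variable selection is limited by computation as well as by data. A sample may identify the relevant variables even though no known fast method finds them. In that situation one wants to know how much computation replaces the missing observations.

### A. BACKGROUND

Forward Regression (FR) adds at each step the predictor that reduces the residual sum of squares (RSS) the most. Wang (2009) established its screening property in ultrahigh dimension. Xie et al. (2020) studied its selection consistency when it is stopped as soon as the RSS falls to $\sigma^2(n+2\sqrt{n\log n})$. Cai and Wang (2011) had used this threshold for Orthogonal Matching Pursuit (OMP).

The growth conditions of Xie et al. make $n$ much larger than $k\log d$, where $k$ is the number of relevant predictors. Exhaustive search can succeed with far fewer observations, but it fits $\binom dk$ models.

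### B. MOTIVATION

The RSS threshold also detects failure: a path that has not reached it after $k$ steps has very probably gone wrong. This suggests keeping the $B$ best models at each step instead of one. We call the resulting procedure beam FR, and we ask how large the width $B$ must be.

For $\gamma>0$ and $0<\rho<1$, define

$$
f(s)=s+\frac{\log(1-\rho s)}{\gamma},\qquad 
\Psi(\gamma,\rho)=\max_{0\le s\le1}f(s),\qquad 
\Phi(\gamma)=\Psi(\gamma,1-e^{-\gamma}).\tag{1}
$$

Assume independent Gaussian predictors and noise, $d/k\to\infty$, and $2k\log(d/k)/n\to\gamma$. We prove three results, each holding with probability tending to one.

1. Width $\binom dk^{\Phi(\gamma)+o(1)}$ finds the exact best subset of size $k$. No condition is placed on the coefficients or on the noise level (Theorem 1).
2. Suppose there are $k$ nonzero coefficients, each of magnitude at least $b$, and $\rho=kb^2/(kb^2+\sigma^2)$ is a constant above $1-e^{-\gamma}$. With the RSS stopping rule, width $\binom dk^{\Psi(\gamma,\rho)+o(1)}$ recovers all but $o(k)$ relevant variables. It selects the true model if $k\log n=o(\log d)$ (Theorem 2).
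3. When $k\to\infty$, both exponents are sharp in the worst case. The lower bound covers every forward search, over models of size $O(k)$, that extends models of equal size in order of RSS (Theorem 3 and Corollary 1).

For example, when $\rho=1/2$ the exponent stays below $0.087$ all the way down to the information-theoretic limit.

Section II reviews earlier work. Section III gives the algorithm, the theorems and their proofs. Section IV evaluates the exponents, and Section V concludes.

## II. LITERATURE REVIEW OF SUBSET SEARCH

Best subset selection is NP-hard (Natarajan, 1995). Gupte and Vaikuntanathan (2021) gave conditional evidence that exhaustive search is essentially optimal for worst-case designs. Integer programming solves many practical instances (Bertsimas et al., 2016). Nearest-neighbor methods roughly halve the exponent for approximate solutions of noiseless instances (Price et al., 2022).

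For Gaussian designs, Wainwright (2009) analyzed exhaustive search by grouping models according to their overlap with the true one. We use the same device. Fano's inequality rules out uniformly consistent selection when $\rho<1-e^{-\gamma}$ (Wang et al., 2010). Reeves et al. (2019) proved an all-or-nothing transition at this limit for sufficiently sparse and strong binary signals. On the algorithmic side, Fletcher and Rangan (2012) showed that OMP succeeds with about $2k\log(d-k)$ observations at high signal-to-noise ratio.

There is evidence that smaller samples make the problem hard. Gamarnik and Zadik (2022) established an overlap gap when $n$ is a small multiple of $k\log d$, and Bandeira et al. (2022) gave low-degree lower bounds. Those results do not identify an exponential rate attained by an algorithm.

Keeping several greedy paths is an established idea (Cotter and Rao, 2001; Karahanoglu and Erdogan, 2012; Kwon et al., 2014), and we claim no novelty for the algorithm. Its recovery guarantees have mainly been stated under restricted isometry conditions.

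The closest calculations come from coding and lattice problems. Jacobs and Berlekamp (1967) bounded the work of sequential decoders by counting wrong paths that look better than the right one. Herold and Kirshanova (2017) expressed the cost of finding short sums of random vectors through the largest number of partial solutions. The exponent in Theorem 2 arises from a count of that kind. The greedy gain in Lemma 1 is the one used for lossy compression by Venkataramanan et al. (2014).

Finally, Yang et al. (2016) proved rapid mixing for Bayesian variable selection with sufficiently large samples. Our complementary lower bound for Markov chains uses the bottleneck argument applied to sparse principal components by Ben Arous et al. (2020).

To our knowledge, the guarantee of exact optimization for arbitrary coefficients and the matching exponents are new. The main difficulty in Theorem 1 is that the best subset depends on the data and may mix strong, weak and irrelevant predictors.

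## III. THE SHARP WIDTH OF BEAM FR

### A. MODEL SETUP AND TECHNICAL CONDITIONS

Consider the model $y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times d}$ has columns $x_1,\dots,x_d$. For $S\subset\{1,\dots,d\}$, let $\mathrm{RSS}(S)$ be the squared distance from $y$ to the column span of $X_S$. All parameters may depend on $n$. Put

$$
L=\log(d/k),\qquad \ell=\log(n/k),\qquad \gamma_n=2kL/n .
$$

**Technical Conditions**

**(C1)** The entries of $X$ are independent $N(0,1)$. The noise $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. The vector $\beta\in\mathbb R^d$ is deterministic.

**(C2)** $L\to\infty$, $\gamma_n$ is bounded, and $\ell=o(L)$.

**(C3)** $\gamma_n\to\gamma\in(0,\infty)$. The support $T$ of $\beta$ has $k$ elements, and $|\beta_j|\ge b$ on $T$. The ratio $\rho=kb^2/(kb^2+\sigma^2)$ is a constant in $(1-e^{-\gamma},1)$.

Theorem 1 does not use (C3). Since $n/k=2L/\gamma_n$, condition (C2) implies

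$$
\ell\to\infty,\qquad \log L\le\ell+O(1),\qquad k\ell/n\to0 .
$$

If $\gamma_n$ has a positive limit, the requirement $\ell=o(L)$ follows from $L\to\infty$.

We write "whp" for "with probability tending to one" and take $n$ large throughout. Constants may depend on the bound for $\gamma_n$ and on parameters declared fixed, but not otherwise on $\beta$ or $\sigma$.

The function $f$ in (1) is concave, with $f(0)=0$. If $\rho\ge\gamma$, then $\Psi=0$. If $1-e^{-\gamma}\le\rho<\gamma$, the maximum is attained at $s_*=1/\rho-1/\gamma\in(0,1)$, and

$$
\Psi(\gamma,\rho)=\frac1\rho-\frac1\gamma+\frac1\gamma\log\frac\rho\gamma\in(0,1).\tag{2}
$$

Hoeffding's lemma gives $s\gamma+\log(1-s+se^{-\gamma})\le\gamma^2/8$. Hence $\Phi(\gamma)\le\gamma/8$.

The proofs use a penalized criterion and the population residual variance:

$$
D(S)=|S|L+\frac n2\log \mathrm{RSS}(S),\qquad v(S)=\sigma^2+\sum_{j\notin S}\beta_j^2 .
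$$

We also use $\log\binom dk=kL+O(k)$ and

$$
\binom di\le e^{iL}(ek/i)^i\le e^{iL+k}.\tag{3}
$$

### B. BEAM FR ALGORITHM

**Algorithm 1** Beam FR with width $B$

**Step 1 (Initialization).** Set $\mathcal B_0=\{\emptyset\}$.

**Step 2 (Forward step).** At step $t\ge1$:

- (2.1) Compute the RSS of each distinct model $S\cup\{j\}$ with $S\in\mathcal B_{t-1}$ and $j\notin S$.
- (2.2) Let $\mathcal B_t$ consist of the $B$ models with the smallest RSS, or of all of them if there are fewer than $B$.

**Step 3 (Output).** In the *fixed-size version*, return the best model in $\mathcal B_k$. In the *stopped version*, return the best model $S$ in $\mathcal B_t$ at the first step at which

$$
\mathrm{RSS}(S)\le\sigma^2\big(n+2\sqrt{n\log n}\big).\tag{4}
$$

The stopped version with $B=1$ is the algorithm of Xie et al. (2020). In general, the cost is $B$ times a polynomial in $n$ and $d$.

Our lower bound applies to a larger class. An **ordered forward search** maintains a pool of models, initially $\{\emptyset\}$. At each move it chooses a size by any rule whatsoever. It then takes a model with the smallest RSS among the unexpanded pool models of that size, and *expands* it by adding all its one-variable extensions to the pool.

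This class contains beam FR with any data-dependent widths. It also contains best-first search with backtracking, under any criterion that depends on size and RSS and is strictly increasing in RSS.

### C. MAIN RESULTS

Two lemmas prepare the theorems. The first shows that every model can be extended at almost no cost in $D$.

**Lemma 1:** Assume (C1) and (C2). Let $J$ be a deterministic set of at least $d/2$ indices. Then whp, for every $S$ with $|S|<n-1$, there is $j\in J\setminus S$ such that

$$
D(S\cup\{j\})\le D(S)+3\ell .
$$

**Proof of Lemma 1:** Put $a=L-3\ell>0$. The squared sine of the angle between $x_j$ and a fixed direction has the $\mathrm{Beta}((n-1)/2,1/2)$ law. Its density is at least $c\sqrt n\,w^{(n-3)/2}(1-w)^{-1/2}$.

Integrate this bound over $[e^{-2(a+1)/n},e^{-2a/n}]$, where $1-w\le2(a+1)/n$. It follows that a spherical cap whose acute angular radius has squared sine $e^{-2a/n}$ has probability $p\ge ce^{-a}/\sqrt L$.

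We apply the net theorem of Blumer et al. (1989). For a class of VC dimension at most $h$, and $N\ge\max(h,8/p)$ independent points, the probability that some set of probability at least $p$ contains no point is at most

$$
2(2eN/h)^h\,2^{-Np/2}.
$$

For caps, take $h=n+1$ and $N=|J|$. Then $h\log(2eN/h)=O(nL)$, whereas

$$
Np\ge c\,n(n/k)^2/\sqrt L\ge c'nL^{3/2}.
$$

Thus whp every such cap contains some $x_j/\|x_j\|$ with $j\in J$.

Center the cap at the direction of the residual of $S$. The corresponding $j$ is outside $S$, because $x_j$ is not orthogonal to that residual. Regressing the residual on $x_j$ alone gives $\mathrm{RSS}(S\cup\{j\})\le e^{-2a/n}\mathrm{RSS}(S)$, as required. ∎

The second lemma limits what weak predictors can contribute. Fix an integer $M\ge1$, and put $m=Mk$ and $K=m+\lceil nL^2\rceil$. Call a deterministic set $H$ a *head* if $|H|\le K$ and

$$
\|\beta_{S\setminus H}\|^2\le\frac{m}{nL^2}\,v(S)\qquad\text{whenever }|S|\le m.\tag{5}
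$$

The indices of the $K$ largest $|\beta_j|$ always form a head. Indeed, at least $nL^2$ of them lie outside $S$, and each has a coefficient at least as large in magnitude as any outside $H$. Under (C3), the support $T$ is also a head.

Call $S$ *regular* if all eigenvalues of $X_S^TX_S/n$ lie in $[1-\delta,1+\delta]$, with $\delta$ as in the next lemma.

**Lemma 2:** Assume (C1) and (C2), and let $H$ be a head. There are constants $C_0$ and $C_0'$ such that, with $\delta=C_0'\sqrt{k\ell/n}$, the following statements hold whp.

(a) We have

$$
\sum_{|S|\le m}e^{D(S\cap H)-D(S)}\le e^{C_0k\ell}.\tag{6}
$$

(b) Every $S$ with $|S|\le m$ and $D(S)\le D(S\cap H)+3k\ell$ is regular.

(c) The union of any two subsets of $H$, each of size at most $m$, is regular.

**Proof of Lemma 2:** Fix $S$ with $|S|=t\le m$. Write $U=S\cap H$, $V=S\setminus H$, $i=|V|$, and

$$
G(S)=\frac n2\log\frac{\mathrm{RSS}(U)}{\mathrm{RSS}(S)} .
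$$

Then $D(U)-D(S)=G(S)-iL$.

Given $X_S$, the law of $y$ is $N(X_S\beta_S,v(S)I_n)$. Let $P_0$ be the joint law of $(X_S,y)$ obtained by changing this mean to $X_U\beta_U$. If $i=0$, then $G(S)=0$. Otherwise, under $P_0$, the variable $e^{-2G(S)/n}$ has the $\mathrm{Beta}((n-t)/2,i/2)$ law and is independent of $X_S$.

Set $\mu=1-3m/n$, $a=(n-t)/2$, and $a'=a-\mu n/2\ge m$. The beta integral gives

$$
\mathbb E_0e^{\mu G(S)}
=\frac{\Gamma(a+i/2)}{\Gamma(a)}\,\frac{\Gamma(a')}{\Gamma(a'+i/2)}
\le(n/m)^{i/2}\le e^{m\ell/2}.
$$

Here we used $\log(x/2)\le(\log\Gamma)'(x)\le\log x$ for $x\ge1$.

Let $\Lambda$ be the likelihood ratio of the true law to $P_0$. A Gaussian integral and (5) give

$$
\mathbb E_0\Lambda^L=\Big(1-L(L-1)\frac{\|\beta_V\|^2}{v(S)}\Big)^{-n/2}\le e^m .
$$

Put $\lambda=\mu(1-1/L)$. For any event $\mathcal A$ determined by $X_S$, Hölder's inequality yields

$$
\mathbb E\big[e^{\lambda G(S)}1_{\mathcal A}\big]
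\le e^{m/L}\big(e^{m\ell/2}P(\mathcal A)\big)^{1-1/L}
\le e^{m\ell}P(\mathcal A)^{1/2}.\tag{7}
$$

The number of subsets of $H$ of size at most $m$ is at most $(eK/m)^m=e^{O(k\ell)}$. Choose $C_1$ so that

$$
(eK/m)^m(m+1)e^{k}e^{m\ell}\le e^{C_1k\ell}.
$$

By (3) and (7), the sum

$$
Z=\sum_{|S|\le m}e^{\lambda G(S)-|S\setminus H|L}
$$

has expectation at most $e^{C_1k\ell}$. Hence $Z\le e^{(C_1+1)k\ell}$ whp.

On this event every $G(S)$ is $O(kL)$. Since $1-\lambda=O(1/L)$, replacing $\lambda$ by $1$ multiplies each term by at most $e^{O(k)}\le e^{k\ell}$. This proves (a).

The singular values of an $n\times t$ standard Gaussian matrix, $t\le n$, lie within $\sqrt t+z$ of $\sqrt n$, except with probability at most $2e^{-z^2/2}$ (Davidson and Szarek, 2001). We can therefore choose $C_0'$ so that each fixed set of size at most $2m$ is irregular with probability at most $e^{-(2C_1+12)k\ell}$. A union bound proves (c).

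By (7), the irregular sets contribute at most $e^{-6k\ell}$ to $\mathbb EZ$. Whp they contribute at most $e^{-5k\ell}$ to $Z$, and hence at most $e^{-4k\ell}$ to the sum in (6). A set satisfying the hypothesis of (b) contributes at least $e^{-3k\ell}$ to that sum, so it is regular. ∎

**Theorem 1 (exact best subset):** Assume (C1) and (C2). There is a constant $C$, depending only on the bound for $\gamma_n$, with the following property. If

$$
\log B\ge kL\,\Phi(\gamma_n)+C\Big(k\ell+kL\sqrt{k\ell/n}\Big),\tag{8}
$$

then whp, uniformly in $\beta$ and $\sigma$, the fixed-size version of Algorithm 1 returns a minimizer of RSS over all models of size $k$.

The second term in (8) is $o(kL)$, so width $\binom dk^{\Phi(\gamma_n)+o(1)}$ suffices. Since $\Phi(\gamma_n)\le\gamma_n/8$, for any fixed $\epsilon>0$ it also suffices that

$$
\log B\ge(1+\epsilon)\frac{k^2\log^2(d/k)}{4n}+C_\epsilon\,k\log(n/k).
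$$

In particular, if (C2) holds and $n\ge k\log^2(d/k)$, a width of $(n/k)^{O(k)}$ is enough.

**Proof of Theorem 1:** Take $M=1$ and any head $H$. Work on the events of Lemma 1, with all indices in $J$, and Lemma 2. Write $\Delta=k\ell+\delta kL$.

Let $S^*$ be a best subset of size $k$, and put $U^*=S^*\cap H$. Lemma 1 extends any smaller model to size $k$ while increasing $D$ by at most $3k\ell$. Together with (6), this gives, for all $|S|\le k$,

$$
D(S^*)\le D(S)+3k\ell,\qquad D(U^*)\le D(S)+(C_0+3)k\ell.\tag{9}
$$

In particular, $S^*$ is regular by Lemma 2(b). We shall order its elements so that every initial segment ranks among the $B$ best models of its size.

**Step 1 (A convex RSS profile).** Let $W$ be regular, with least squares coefficients $\hat b$. For $A\subset W$, define the weight $w(A)=n\sum_{j\in A}\hat b_j^2$. The difference $\mathrm{RSS}(A)-\mathrm{RSS}(W)$ is the minimum of $\|X_W(\hat b-b')\|^2$ over vectors $b'$ supported on $A$. Therefore

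$$
(1-\delta)\,w(W\setminus A)\le \mathrm{RSS}(A)-\mathrm{RSS}(W)\le(1+\delta)\,w(W\setminus A).\tag{10}
$$

Take $W=S^*$, and let $S_t$ consist of its $t$ heaviest elements. Define

$$
g(t)=\mathrm{RSS}(S^*)+w(S^*\setminus S_t),\qquad t=0,\dots,k.
$$

Interpolate linearly, and keep $g$ constant beyond $k$. Then $g$ is convex and nonincreasing, which implies

$$
g(x+\delta k)-g(k)\le(1-\delta)\big(g(x)-g(k)\big),\qquad x\ge0 .
$$

Combining this with (10), we obtain

$$
g(|A|+\delta k)\le \mathrm{RSS}(A)\quad(A\subset S^*),\qquad 
\mathrm{RSS}(S_t)\le g(t-\delta k)\quad(t\ge\delta k).\tag{11}
$$

Set $\bar D(x)=xL+\frac n2\log g(x)$.

**Step 2 (An exchange argument).** We claim that for every $U\subset H$ with $s=|U|\le k$, there is a real number $a$ such that

$$
0\le a\le s+6\delta k,\qquad \bar D(a)\le D(U)+O(\Delta).\tag{12}
$$

If $|U^*|\le s+5\delta k$, take $a=|U^*|+\delta k$ and use (9) and (11).

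Otherwise, let $W=U\cup U^*$, which is regular by Lemma 2(c). For the rest of this step, $w$ refers to the least squares fit on $W$. Put

$$
p=|U\setminus U^*|,\qquad q=|U^*\setminus U|,\qquad \bar w=w(U^*\setminus U)/q .
$$

Then $p+5\delta k<q\le k$.

Remove from $W$ the $p$ lightest elements of $U^*\setminus U$. The resulting set $U'$ contains $U$ and has the same size as $U^*$. By (9), $\mathrm{RSS}(U^*)\le(1+\eta)\mathrm{RSS}(U')$ with $0\le\eta=O(k\ell/n)$. Applying (10) to $U^*$ and to $U'$ gives

$$
(1-\delta)\,w(U\setminus U^*)\le(1+\delta)p\bar w+\eta\,\mathrm{RSS}(U).
$$

Now form a random set $A\subset U^*$. Keep all of $U\cap U^*$, and keep each element of $U^*\setminus U$ with probability $(p+5\delta k)/q$. Averaging over this choice only, we have $\mathbb E|A|=s+5\delta k$ and

$$
\begin{aligned}
\mathbb E\,\mathrm{RSS}(A)-\mathrm{RSS}(W)
&\le(1+\delta)\big[w(U\setminus U^*)+(q-p-5\delta k)\bar w\big]\\
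&\le\frac{(1+\delta)^2}{1-\delta}(q-5\delta k)\bar w+2\eta\,\mathrm{RSS}(U)\\
&\le(1-\delta)q\bar w+2\eta\,\mathrm{RSS}(U)\\
&\le(1+2\eta)\mathrm{RSS}(U)-\mathrm{RSS}(W).
\end{aligned}
$$

The third line uses $q\le k$ and $(1+\delta)^2(1-5\delta)\le(1-\delta)^2$. The fourth uses (10).

Jensen's inequality and (11) now give $g(s+6\delta k)\le(1+2\eta)\mathrm{RSS}(U)$. Thus (12) holds with $a=s+6\delta k$.

**Step 3 (The height of the path).** Let $U$, $s$ and $a$ be as in Step 2, and suppose that $s+7\delta k\le t\le k$. By (9) and (12), both $\bar D(a)$ and $\bar D(k)=D(S^*)$ are at most a number $R=D(U)+O(\Delta)$.

The point $x=t-\delta k$ lies in $[a,k)$. Write $x=(1-\theta)a+\theta k$ and $z=2(k-a)L/n\le\gamma_n$. Convexity gives

$$
g(x)\le e^{2(R-aL)/n}\big(1-\theta+\theta e^{-z}\big),
$$

and hence

$$
\bar D(x)\le R+\frac n2\Big[\theta z+\log\big(1-\theta+\theta e^{-z}\big)\Big].
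$$

The bracket is nondecreasing in $z\ge0$, so it is at most $\gamma_n\Phi(\gamma_n)$. By (11), $D(S_t)\le\bar D(x)+\delta kL$. We conclude that

$$
D(S_t)\le D(U)+kL\,\Phi(\gamma_n)+O(\Delta).\tag{13}
$$

**Step 4 (Counting competitors).** Consider the models $S$ of size $t$ with $\mathrm{RSS}(S)\le \mathrm{RSS}(S_t)$.

There are $e^{O(k\ell)}$ choices for $S\cap H$. By (3), at most $e^{O(\Delta)}$ of these models have $|S\setminus H|<7\delta k$.

For each of the others, (13) applies with $U=S\cap H$. Each therefore contributes at least $\exp\{-kL\Phi(\gamma_n)-O(\Delta)\}$ to the sum in (6).

The total number of such models is thus at most $\exp\{kL\Phi(\gamma_n)+O(\Delta)\}$. This is at most $B$ when $C$ in (8) is large enough. Since $S_t$ extends $S_{t-1}$, induction gives $S_t\in\mathcal B_t$ for every $t\le k$. In particular, $S^*\in\mathcal B_k$. ∎

When the true model is identifiable, a smaller width is enough, and the stopping rule determines the model size.

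**Theorem 2 (selection with the RSS rule):** Assume (C1)–(C3), and fix $\epsilon>0$. The following statements hold whp.

(a) The model $T$ satisfies (4). Every model of size at most $k$ that satisfies (4) omits only $o(k)$ elements of $T$, uniformly. If $k\log n=o(\log d)$, then $T$ is the only such model.

(b) If $B\ge\binom dk^{\Psi(\gamma,\rho)+\epsilon}$, the fixed-size version has $T\in\mathcal B_k$. The stopped version therefore ends by step $k$ and returns a model described in (a).

**Proof of Theorem 2:** Apply Lemma 2 with $H=T$, and write $\Psi=\Psi(\gamma,\rho)$.

**Step 1 (Submodels of $T$).** For fixed $U$, the ratio $\mathrm{RSS}(U)/v(U)$ has the $\chi^2_{n-|U|}$ law. Laurent and Massart (2000) give

$$
P\big(|\chi^2_\nu-\nu|>2\sqrt{\nu z}+2z\big)\le2e^{-z}.
$$

Use $z_i=\log\binom ki+2\log n$ for the sets $U\subset T$ with $|T\setminus U|=i$. A union bound shows that whp, for all $U\subset T$,

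$$
\left|\frac n2\log\frac{\mathrm{RSS}(U)}{n\,v(U)}\right|\le C\big(k+\sqrt{nz_i}\big)=o(kL).\tag{14}
$$

**Step 2 (The stopping rule).** We have $\mathrm{RSS}(T)\le\|\varepsilon\|^2$, so $T$ satisfies (4) whp by Chebyshev's inequality.

Let $S$ satisfy (4), with $|S|\le k$. Put $U=S\cap T$ and $i=|T\setminus U|$. By (6),

$$
D(U)\le kL+\frac n2\log(n\sigma^2)+\sqrt{n\log n}+C_0k\ell .
$$

On the other hand, concavity of the logarithm gives

$$
\log\frac{v(U)}{\sigma^2}\ge\log\Big(1+\frac{ib^2}{\sigma^2}\Big)\ge\frac ik\log\frac1{1-\rho}.
$$

Since $\log(1/(1-\rho))>\gamma$, these two bounds and (14) imply

$$
iL\le C\big(k\ell+\sqrt{nz_i}\big).
$$

The right side is $o(kL)$, so $i=o(k)$.

If $i\ge1$, then $z_i\le3i\log n$. When $k\log n=o(\log d)$, the right side is consequently $o(iL)$, a contradiction. In that case $i=0$, and so $S=T$. This proves (a).

**Step 3 (Survival of a correct path).** Let $T_t$ index the $t$ largest coefficients in magnitude, and let $b_t\ge b$ be the $t$th largest magnitude. If $U\subset T$ has size $s\le t$, then

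$$
v(U)-v(T_t)\ge(t-s)b_t^2,\qquad v(T_t)\le(k-t)b_t^2+\sigma^2\le(k/\rho-t)b_t^2 .
$$

Hence $v(T_t)/v(U)\le(1-\rho t/k)/(1-\rho s/k)$. By (14),

$$
D(T_t)-D(U)\le kL\big[f(t/k)-f(s/k)+o(1)\big]\le kL\big[\Psi+o(1)\big].
$$

The last inequality is immediate if $f(s/k)\ge0$. Otherwise, concavity and $f(0)=0$ show that $f$ is decreasing beyond $s/k$.

By (6), at most $\exp\{kL(\Psi+o(1))\}$ models of size $t$ have RSS at most $\mathrm{RSS}(T_t)$. Induction gives $T_t\in\mathcal B_t$ for all $t\le k$, which proves (b). ∎

We next show that coefficients of equal magnitude force this amount of work.

**Theorem 3 (lower bounds):** Assume (C1)–(C3), with $k\to\infty$, $\rho<\gamma$, and $|\beta_j|=b$ on $T$. Write $\Psi=\Psi(\gamma,\rho)$ and $u=\lceil s_*k\rceil$. Fix an integer $M\ge1$ and $\epsilon\in(0,\Psi)$. Whp the data have both of the following properties.

(a) Every ordered forward search needs at least $\binom dk^{\Psi-\epsilon}$ expansions to generate a model of size at most $Mk$ with more than $u$ relevant variables.

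(b) Let $\pi(S)\propto\psi(|S|,\mathrm{RSS}(S))$ on the models of size at most $Mk$, where $\psi>0$ is any function nonincreasing in its second argument. Consider any Markov chain with stationary law $\pi$ that adds at most one variable per move, with deletions unrestricted. Start it from $\pi$ conditioned on $S\cap T=\emptyset$. The probability that it reaches $u$ relevant variables within $N$ moves is at most $N\binom dk^{-\Psi+\epsilon}$.

**Proof of Theorem 3:** Use Lemma 1 with $J=T^c$, Lemma 2 with $H=T$, and (14). Every $U\subset T$ of size $u$ has $v(U)/v(\emptyset)=1-\rho u/k$. Therefore

$$
D(U)=D(\emptyset)+kL\big(\Psi+o(1)\big).\tag{15}
$$

**Step 1 (Ordered searches).** Suppose that a model as in (a) is generated. Tracing its ancestors gives expanded models

$$
\emptyset=A_0\subset A_1\subset\dots\subset A_t,\qquad |A_i|=i,\qquad t\le Mk,
$$

with $|A_t\cap T|=u$. Let $\tau_0<\dots<\tau_t$ be their expansion times. By (6) and (15),

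$$
D(A_t)\ge D(\emptyset)+kL\big(\Psi-o(1)\big).\tag{16}
$$

Let $F_i$ be the best model of size $i$ expanded up to and including time $\tau_i$. The extension of $F_{i-1}$ supplied by Lemma 1 is in the pool before time $\tau_i$. By the ordering rule, it has either been expanded by then or is no better than $A_i$. Hence, by induction,

$$
D(F_i)\le D(\emptyset)+3i\ell .
$$

Put $h=\lfloor(\Psi-\epsilon/2)k\rfloor$. Since $D(A_t)\le D(\emptyset)+tL$, inequality (16) gives $t\ge h$. For $F=F_{t-h}$,

$$
\frac n2\log\frac{\mathrm{RSS}(A_t)}{\mathrm{RSS}(F)}=D(A_t)-D(F)-hL\ge kL\big(\epsilon/2-o(1)\big)>0 .
$$

Thus every superset of $F$ has strictly smaller RSS than every $A_i$.

It follows by induction on $i\ge t-h$ that all supersets of $F$ of size $i$ are expanded by time $\tau_i$. Indeed, for $i>t-h$ they are in the pool by time $\tau_{i-1}$, and they take priority over $A_i$. At $i=t$, their number is

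$$
\binom{d-t+h}{h}\ge\Big(\frac{d-Mk}{k}\Big)^h\ge\binom dk^{\Psi-\epsilon}.
$$

This proves (a).

**Step 2 (Markov chains).** Let $N_j(t,r)$ count the models of size $t$ that contain exactly $j$ relevant variables and have RSS at most $r$. We claim that, uniformly in $t\le Mk$ and $r>0$,

$$
N_u(t,r)\le e^{-kL(\Psi-o(1))}N_0(t,r).\tag{17}
$$

We may assume that $r\le\|y\|^2$ and $N_u(t,r)\ge1$. Put

$$
x=tL+\frac n2\log\frac r{\|y\|^2}\le tL .
$$

By (6) and (15), $N_u(t,r)\le\exp\{x-kL(\Psi-o(1))\}$. In particular, $x\ge kL(\Psi-o(1))$, so $h=\lfloor(x-3t\ell)/L\rfloor$ lies in $[1,t]$.

Apply Lemma 1 for $t-h$ steps, starting from the empty model. This gives a model disjoint from $T$ whose RSS is at most $r$. Adding any $h$ further irrelevant variables preserves both properties. Hence

$$
N_0(t,r)\ge\Big(\frac{d-k-Mk}{Mk}\Big)^h=e^{x-o(kL)},
$$

which proves (17).

On the finite set of RSS values, $\psi(t,\cdot)$ is a nonnegative combination of indicators of intervals $(0,r]$. Summing (17) therefore gives

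$$
\frac{\pi(|S\cap T|=u)}{\pi(S\cap T=\emptyset)}\le\binom dk^{-\Psi+\epsilon}.
$$

The initial law is bounded pointwise by $\pi/\pi(S\cap T=\emptyset)$, and stationarity preserves this bound at every time. The chain cannot exceed $u$ relevant variables without first having exactly $u$. A union bound over the $N$ moves proves (b). ∎

**Corollary 1 (sharpness):** Assume (C1), (C2), $k\to\infty$, and $\gamma_n\to\gamma\in(0,\infty)$.

(a) For each fixed $\epsilon>0$ there are $k$-sparse coefficient vectors for which, whp, every ordered forward search needs at least $\binom dk^{\Phi(\gamma)-\epsilon}$ expansions to generate the best subset of size $k$.

(b) In the setting of Theorem 3, the stopped version with $B\le\binom dk^{\Psi-\epsilon}$ omits at least $(1-s_*)k-1$ relevant variables whp. This includes the case $B=1$.

**Proof of Corollary 1:** For (a), take coefficients of equal magnitude with $\rho$ slightly above $1-e^{-\gamma}$. By continuity, we can arrange that $\rho<\min(\gamma,1)$ and $\Psi(\gamma,\rho)>\Phi(\gamma)-\epsilon/2$. The best subset satisfies (4), because $T$ does. By Theorem 2(a), it contains $k-o(k)>u$ relevant variables. Theorem 3(a) now applies.

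For (b), choose an integer $M>\gamma^{-1}\log(1/(1-\rho))$. By (14), $\|y\|^2=(1+o(1))n\sigma^2/(1-\rho)$. By Lemma 1, the best model at step $Mk$ has RSS at most $e^{-M\gamma+o(1)}\|y\|^2<n\sigma^2$. The algorithm therefore stops after at most $MkB<\binom dk^{\Psi-\epsilon/2}$ expansions. By Theorem 3(a), its output contains at most $u$ relevant variables. ∎

## IV. NUMERICAL VALUES OF THE EXPONENT

Two sample sizes organize the trade-off:

$$
n_0=\frac{2kL}{\log(1/(1-\rho))},\qquad n_1=\frac{2kL}{\rho}.
$$

The first is the information-theoretic limit. The second is the point at which the exponent vanishes. For $n\sim a\,n_1$ with $n_0/n_1<a<1$, formula (2) becomes

$$
\Psi=\frac{1-a+a\log a}{\rho}.
$$

Table 1 evaluates this formula. Its entries are asymptotic exponents, not simulation results. Exhaustive search has exponent $1$.

**TABLE 1.** The exponent $\Psi$ of the required width $\binom dk^{\Psi+o(1)}$.

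| $\rho$ | $n_0/n_1$ | $n=0.9\,n_1$ | $n=0.75\,n_1$ | $n=0.5\,n_1$ | $n\downarrow n_0$ |
|---|---|---|---|---|---|
| 0.50 | 0.721 | 0.010 | 0.068 | below $n_0$ | 0.086 |
| 0.80 | 0.497 | 0.006 | 0.043 | 0.192 | 0.194 |
| 0.90 | 0.391 | 0.006 | 0.038 | 0.170 | 0.269 |
| 0.99 | 0.215 | 0.005 | 0.035 | 0.155 | 0.459 |

Near $n_1$, the exponent is approximately $(1-a)^2/(2\rho)$, so it grows only quadratically with the shortage of observations. The last column equals $\Phi(\gamma)$ at $\gamma=\log(1/(1-\rho))$. Thus, for a given $\gamma$, the worst-case exponent over all coefficient vectors is approached by equal coefficients that are barely identifiable.

## V. CONCLUDING REMARKS

For independent Gaussian predictors with $k\to\infty$, $d/k\to\infty$ and $n$ of order $k\log(d/k)$, we have found the worst-case exponent at which ordered forward search computes the exact best subset. We have also found how this exponent decreases with signal strength when the true model is identifiable. In both problems, keeping the best $B$ models at each step attains the optimal exponent, and no other schedule within the class improves it.

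The results have three limitations. The lower bounds concern ordered forward searches and the Markov chains of Theorem 3, not all algorithms. Theorem 1 gives the optimum with high probability but does not certify it for a particular data set. The error terms also decrease slowly, so the exponents should not be used as finite-sample tuning rules.

Natural next questions are the corresponding exponent for correlated predictors, and whether methods that merge separately constructed submodels can improve the quadratic rate near $n_1$.

## REFERENCES

[1] Y. Xie, Y. Li, Z. Xia, and R. Yan, "An improved forward regression variable selection algorithm for high-dimensional linear regression models," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3009377.

[2] H. Wang, "Forward regression for ultra-high dimensional variable screening," *J. Amer. Stat. Assoc.*, vol. 104, 2009.

[3] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

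[4] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[5] A. Gupte and V. Vaikuntanathan, "The fine-grained hardness of sparse linear regression," arXiv preprint, 2021.

[6] D. Bertsimas, A. King, and R. Mazumder, "Best subset selection via a modern optimization lens," *Ann. Statist.*, vol. 44, 2016.

[7] E. Price, S. Silwal, and S. Zhou, "Hardness and algorithms for robust and sparse optimization," in *Proc. ICML*, 2022.

[8] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

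[11] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[12] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, vol. 50, 2022.

[13] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *Proc. NeurIPS*, 2022.

[14] S. F. Cotter and B. D. Rao, "Application of tree-based searches to matching pursuit," in *Proc. ICASSP*, 2001.

[15] N. B. Karahanoglu and H. Erdogan, "A\* orthogonal matching pursuit: Best-first search for compressed sensing signal recovery," *Digit. Signal Process.*, vol. 22, 2012.

[16] S. Kwon, J. Wang, and B. Shim, "Multipath matching pursuit," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

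[17] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[18] G. Herold and E. Kirshanova, "Improved algorithms for the approximate k-list problem in Euclidean norm," in *Proc. PKC*, 2017.

[19] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[20] Y. Yang, M. J. Wainwright, and M. I. Jordan, "On the computational complexity of high-dimensional Bayesian variable selection," *Ann. Statist.*, vol. 44, 2016.

[21] G. Ben Arous, A. S. Wein, and I. Zadik, "Free energy wells and overlap gap property in sparse PCA," in *Proc. COLT*, 2020.

[22] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

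[23] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[24] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
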